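# GENERATIVE SOLVERS VERSUS THEIR TRAINING DATA: SQUARED OPTIMALITY GAPS AND A ZERO–ONE LAW FOR FEASIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative solvers for non-convex programs fit a rectified flow (RectFlow) to Boltzmann-distributed solutions, integrate it with $k$ Euler steps, and keep the best of $m$ outputs. Existing guarantees count discretization as a loss relative to the training data. We ask how the outputs actually compare with those data. We answer for smooth programs with nondegenerate global minimizers, as the inverse temperature $\beta$ grows.

At an interior minimizer the outputs are far better than the data. One sample with $O(\sqrt{\log\beta})$ steps has optimality gap of order $(\log\beta)/\beta^2$, against $1/\beta$ for the data. At an active constraint, the slack becomes deterministic for $\sqrt{\log\beta}\ll k\ll\beta$. It is an explicit function of the Lagrange multiplier, the curvature and $k^2/\beta$, and it can be negative. Feasibility therefore obeys a zero–one law, and in dimension $n$ it can switch $n-1$ times as $k$ increases. Selection does not change the slack while $\log(m\beta)\ll\min\{k^{2/3},\beta^2/k^2\}$.

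## 1 INTRODUCTION

A non-convex problem may have several optimal solutions for one input, and a regression model trained on them predicts their average. Liang & Chen (2024) avoid this by learning a distribution over solutions. Their training data have density proportional to $e^{-\beta f}$ on the feasible set. A RectFlow model (Liu et al., 2023) is fitted to this density, and the best of $m$ runs of $k$ Euler steps is returned.

Their guarantee starts from the probability that a training solution is $\delta$-optimal and subtracts a total variation error. Such a bound cannot certify more than exact sampling from the data would give. Yet the solver is judged by its objective value and its feasibility, and on these criteria discretization need not be a loss. This suggests a question:

*With an accurate vector field, are the generated solutions better or worse than the training solutions, and can more samples replace more steps?*

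The answer depends on the constraints that are active at the optimum. Our contributions are as follows.

▷ In Sec. 5.1, we determine the limiting output law for $C_0\sqrt{\log\beta}\le k\ll\beta$, allowing any finite number of global minimizers and non-convex constraints. For $k\ll\sqrt\beta$, the gap at an interior minimizer has order $k^2/\beta^2$, which is smaller than the gap of the data.

▷ In Sec. 5.2, we show that super-polynomially many samples all have the same active slacks to first order. With affine constraints and $k\ll\sqrt\beta$, the best sample is then no better than the first on the scale $1/\beta$. With non-convex constraints, all samples can be infeasible. The slack distribution of the data returns when $k\gg\beta$.

▷ In Sec. 6, we construct quadratic problems whose feasibility probability switches between zero and one at any $n-1$ prescribed values of $k/\sqrt\beta$.

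## 2 RELATED WORK

Table 1: Closest analyses of generative solvers and of the Euler sampler.

| Study | Target | Conclusion |
|---|---|---|
| Liang & Chen (2024) | Boltzmann | Data quality minus sampling errors |
| Li & Wang (2026); Zhang (2026) | Gaussian | Exact variance shrinkage |
| Zhao et al. (2026) | Fixed measure | Scaling of off-support mass |
| Brosse & Dalalyan (2026) | Fixed measure with corners | Small-noise score expansion |
| This paper | Constrained Boltzmann, $\beta,k\to\infty$ | Limit law of gap and slacks |

**Guarantees for generative solvers.** Besides Liang & Chen (2024), Hu & Li (2026) learn an exponentially tilted distribution and transfer its concentration to the sampler through total variation. Hoseinpour & Dvorkin (2025) bound the number of samples in terms of the success probability of one sample. General convergence results for RectFlow control a distance to the target (Roy et al., 2026; Stéphanovitch, 2026). They do not give the direction in which the objective or a constraint moves.

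**Bias of few-step samplers.** On a Gaussian target, Euler steps multiply the standard deviation by a product of cosines (Zhang, 2026; Li & Wang, 2026). Li & Wang use this to explain why fewer steps can raise benchmark scores. We show that the same product governs the tangential fluctuations of a multimodal, constrained Boltzmann target, and we evaluate its scaling limit.

Zhao et al. (2026) compute the curvature bias of one denoising step on a fixed manifold without boundary. They also prove the density-ratio inequality that we use in Prop. 4.2. Tracking density ratios along deterministic samplers goes back at least to Li et al. (2023). Brosse & Dalalyan (2026) treat boundaries and corners of a fixed measure. In our main regime the target concentrates in a layer thinner than the smallest noise level that the sampler visits.

**Boltzmann distributions in optimization.** Low-temperature limits follow from Laplace's method (Hwang, 1980), with mixed Gaussian and exponential limits at a boundary (see Bochkina & Green, 2014). Pham et al. (2026) use a zero-temperature limit of the undiscretized RectFlow map. For a linear objective on a convex body, the Boltzmann mean traces the central path of the entropic barrier (Bubeck & Eldan, 2015; Abernethy & Hazan, 2016). Our result for affine constraints is a counterpart for individual generated samples.

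Variance shrinkage and curvature bias are thus known effects. To our knowledge, the limit law for constrained programs, the zero–one law with its repeated switches, and the rigidity of the slacks under selection are new.

## 3 PROBLEM STATEMENT

We fix the input of the parametric problem and omit it from the notation:

$$\min_{x\in\mathcal K} f(x),\qquad \mathcal K=\{x\in\mathbb R^n: g_i(x)\ge0,\ i=1,\dots,p\}.\tag{1}$$

The functions $f,g_i$ are smooth on $\mathbb R^n$, and $\mathcal K$ is compact and nonempty. We normalize the minimum to $0$, so that $f$ is the optimality gap. Let $\mathcal A$ be the set of global minimizers. For $a\in\mathcal A$, let $\mathcal I_a=\{i:g_i(a)=0\}$ and $r_a=|\mathcal I_a|$. Let $P_a$ be the orthogonal projection onto

$$T_a=\{\xi:\nabla g_i(a)\cdot\xi=0\text{ for all }i\in\mathcal I_a\}.$$

### 3.1 NONDEGENERATE MINIMIZERS AND TRAINING DATA

**Assumption 1.** At every $a\in\mathcal A$:

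1. the active gradients $\nabla g_i(a)$ are linearly independent;
2. the multipliers in $\nabla f(a)=\sum_{i\in\mathcal I_a}\nu_{a,i}\nabla g_i(a)$ are positive;
3. the restriction $H_a$ of the Hessian of $f-\sum_{i\in\mathcal I_a}\nu_{a,i}g_i$ at $a$ to $T_a$ is positive definite.

These are the standard regularity conditions of nonlinear programming, and they make $\mathcal A$ finite. Nothing is assumed about other local minimizers. We write $B_{a,i}$ for the restriction of $\nabla^2g_i(a)$ to $T_a$.

The training distribution $\mu$ has density proportional to $e^{-\beta f}$ on $\mathcal K$. As $\beta\to\infty$, its mass near $a$ tends to a weight $\alpha_a$. This weight is positive exactly when $r_a$ equals $r_*=\min_{a'}r_{a'}$. Near $a$, the scaled slacks $\beta\nu_{a,i}g_i$ become independent standard exponential variables (Appendix A). Training solutions are therefore feasible and have gaps of order $1/\beta$.

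Positive constants $c,C$ depend only on problem (1). Limits are taken as $\beta\to\infty$, with $k$ and $m$ depending on $\beta$. The symbol $\Rightarrow$ denotes convergence in distribution.

## 4 THE RECTFLOW SOLVER

### 4.1 EULER STEPS AS A DENOISING RECURSION

Let $X\sim\mu$ and $Z\sim\mathcal N(0,I)$ be independent. The RectFlow field is $u(x,t)=\mathbb E[X-Z\mid(1-t)Z+tX=x]$. The solver draws $x_0\sim\mathcal N(0,I)$, iterates $x_{j+1}=x_j+u(x_j,j/k)/k$, and returns $\hat x=x_k$.

Let $p_\lambda$ be the density of $\lambda X+Z$. Let $D_\lambda(y)$ and $\Sigma_\lambda(y)$ be the mean and covariance of $X$ given $\lambda X+Z=y$. The following rewriting is standard.

**Proposition 4.1.** *Put $y_j=x_j/(1-j/k)$, $\lambda_j=j/(k-j)$ and $h_j=\lambda_{j+1}-\lambda_j$. Then*

$$y_{j+1}=\Phi_j(y_j):=y_j+h_jD_{\lambda_j}(y_j)\quad(0\le j\le k-2),\qquad \hat x=D_{k-1}(y_{k-1}).\tag{2}$$

This follows by substituting $u(x,t)=\big(D_{t/(1-t)}(x/(1-t))-x\big)/(1-t)$ into the Euler step.

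### 4.2 COMPARISON WITH THE EXACT FLOW

**Proposition 4.2** (Zhao et al., 2026, Theorem 3, in our coordinates)**.** *Each $\Phi_j$ is a diffeomorphism. With $\Sigma=\Sigma_{\lambda_j}(y)$,*

$$\log\frac{p_{\lambda_j}(y)}{p_{\lambda_{j+1}}(\Phi_j(y))\det\nabla\Phi_j(y)}\le\mathcal E_j(y):=\frac{h_j^2}2\left(\operatorname{tr}\Sigma+\lambda_j^2(\operatorname{tr}\Sigma)^2\right).\tag{3}$$

Appendix A recalls the short proof. We use (3) to follow a trajectory until it has chosen a minimizer. For $k\ll\beta$ the later steps depart from the exact flow, and we analyze them directly.

## 5 PERFORMANCE ANALYSIS

Two functions describe the output. The *slack function* of an active constraint is

$$\sigma_{a,i}(\tau)=\frac1{\nu_{a,i}}-\frac12\operatorname{tr}\left((H_a+\tau I)^{-1}B_{a,i}\right),\qquad\tau\in[0,\infty].\tag{4}$$

The *shrinkage function*, and the resulting scale matrix on $T_a$, are

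$$\psi(\kappa)=\frac{\cosh\big(\pi\sqrt{\kappa^2-1/4}\big)}{\sinh(\pi\kappa)},\qquad S_a=(\beta H_a)^{-1/2}\,\psi\big(k(\beta H_a)^{-1/2}\big).\tag{5}$$

For $\kappa<1/2$ the numerator is $\cos(\pi\sqrt{1/4-\kappa^2})$. The function $\psi$ is positive on $(0,\infty)$, with $\psi(\kappa)\sim\kappa$ at $0$ and $\psi(\kappa)\to1$ at infinity.

### 5.1 OPTIMALITY OF A GENERATED SOLUTION

**Theorem 1.** *Under Assumption 1 there is a constant $C_0$ with the following property. Let $C_0\sqrt{\log\beta}\le k=o(\beta)$, and let $\hat a$ be the minimizer nearest to $\hat x$. Then $\Pr(\hat a=a)\to\alpha_a$. If $\alpha_a>0$, then conditionally on $\hat a=a$ we have $\hat x\to a$ in probability, and*

- *the active slacks are deterministic to first order:*
$$\beta g_i(\hat x)-\sigma_{a,i}(k^2/\beta)\to0\quad\text{in probability},\qquad i\in\mathcal I_a;\tag{6}$$
- *the tangential part is Gaussian:*
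$$S_a^{-1}P_a(\hat x-a)\Rightarrow\mathcal N(0,I_{T_a}).\tag{7}$$

*The same holds if $u$ is replaced by any field $v_\theta$ whose error $\eta=\sup_{x,t}|v_\theta-u|$ satisfies $\eta\,(\log k+\beta/k)\to0$.*

**Corollary 1.** *Suppose also that $k=o(\sqrt\beta)$, and condition on $\hat a=a$ with $\alpha_a>0$. Let $\tilde x$ be a point of $\{g_i=0,\ i\in\mathcal I_a\}$ nearest to $\hat x$, so that $\tilde x=\hat x$ if no constraint is active. Then $\tilde x$ is feasible with probability tending to one. With $G\sim\mathcal N(0,I_{T_a})$,*

$$\frac{\beta^2}{k^2}f(\tilde x)\Rightarrow\frac12G^\top H_a^{-1}G,\qquad \beta f(\hat x)\to\sum_{i\in\mathcal I_a}\nu_{a,i}\sigma_{a,i}(0)\quad\text{in probability}.\tag{8}$$

Appendices A–D contain the proofs. Three **remarks** explain the result.

First, at interior minimizers the solver nearly squares the gap of its data. With $k=\lceil C_0\sqrt{\log\beta}\rceil$, one sample has gap of order $(\log\beta)/\beta^2$. Exact sampling needs on the order of $(\beta/\log\beta)^{n/2}$ draws to match this, because $\mu(f\le\delta)\asymp(\beta\delta)^{n/2}$ for $\delta\le1/\beta$. Throughout the range of Corollary 1, doubling $k$ asymptotically quadruples the gap.

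Second, an affine active constraint has $B_{a,i}=0$, so $\nu_{a,i}g_i(\hat x)\sim1/\beta$. This is the perturbed complementarity condition of an interior-point method. For $k\ll\sqrt\beta$ and affine constraints, the gap is $r_a/\beta$ to first order. Moving the sample onto its active constraints restores the order $k^2/\beta^2$.

Third, the two terms of (4) have separate origins. The output is a posterior mean at noise level about $1/k$. This noise hides the slack of the data, so the slack is replaced by its mean $1/(\beta\nu_{a,i})$. The posterior also spreads along the boundary, with covariance about $(\beta H_a+k^2I)^{-1}$. Averaging over a curved boundary gives the second term.

### 5.2 FEASIBILITY AND THE BEST OF $m$ SOLUTIONS

From here on, Assumption 1 holds and the field is exact.

**Theorem 2.** *Let $\hat x^1,\dots,\hat x^m$ be outputs of the solver, with nearest minimizers $\hat a^1,\dots,\hat a^m$. Suppose that*

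$$\log(m\beta)=o\big(\min\{k^{2/3},\ \beta^2/k^2\}\big).\tag{9}$$

*Then, in probability, $\max_l|\hat x^l-\hat a^l|\to0$ and*

$$\max_{l\le m}\ \max_{i\in\mathcal I_{\hat a^l}}\big|\beta g_i(\hat x^l)-\sigma_{\hat a^l,i}(k^2/\beta)\big|\to0.$$

*If moreover $k^2/\beta\to\tau\in[0,\infty]$, the following hold with probability tending to one.*

- *If every $a\in\mathcal A$ has an active constraint with $\sigma_{a,i}(\tau)<0$, then none of the $m$ outputs is feasible.*
- *If all $\sigma_{a,i}(\tau)$ are positive, then all $m$ outputs are feasible, and*
$$\beta\min_{l\le m}f(\hat x^l)\ge\min_{a\in\mathcal A}\sum_{i\in\mathcal I_a}\nu_{a,i}\sigma_{a,i}(\tau)-o(1).$$

For affine constraints and $k=o(\sqrt\beta)$, Theorem 2 and Corollary 1 show that the first sample and the best sample both have gap $(r_*+o(1))/\beta$. By contrast, the best of $m$ draws from $\mu$ has gap $o(1/\beta)$ in probability as soon as $m\to\infty$.

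Liang & Chen (2024) recommend adding samples in preference to steps. At interior minimizers, Corollary 1 supports this advice. At active constraints, no polynomial number of samples changes the leading term of the slack when $(\log\beta)^{3/2}\ll k\ll\beta/\sqrt{\log\beta}$. Enough steps do change it, and the condition $k=o(\beta)$ marks the correct scale.

**Theorem 3.** *If $k/\beta\to\infty$, then $\hat x$ can be coupled with $X\sim\mu$ so that $\beta|\hat x-X|\to0$ in probability. In particular, $\hat x$ is feasible with probability tending to one, and its active slacks have the exponential limit law of the data.*

For convex feasible sets there is also a bound with no restriction on $k$ or $m$.

**Proposition 5.1.** *Let $\mathcal K$ be convex and $r_*\ge1$. For all $\beta\ge1$, $k\ge1$ and every seed $x_0$,*

$$f(\hat x)\ge\frac{c}{\beta+k^2+k|x_0|}.$$

The largest of $m$ Gaussian seeds has norm of order $\sqrt{\log m}$. For fixed $\beta$ and $k$, the best gap therefore decays no faster than $(\log m)^{-1/2}$. Appendices D and E prove these three results.

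### 5.3 SCOPE AND LIMITATIONS

The dimension is fixed, the time grid is uniform, and continua of minimizers are excluded. Theorem 1 concerns the distribution of the gap, and rare outputs between minimizers may dominate its expectation. We do not determine the limit law when $k\asymp\beta$ or $k<C_0\sqrt{\log\beta}$. Learned fields are covered only by Theorem 1 and Corollary 1, under a uniform error bound that is stronger than a small training loss. The term $\beta^2/k^2$ in (9) is sharp (Sec. 6.3). We make no such claim for $k^{2/3}$.

## 6 EXAMPLES

### 6.1 A TWO-VALUED PROBLEM WITH NO FEASIBLE SAMPLE

Let $n\ge4$, and minimize $f=\frac12(x_1^2-1)+\sum_{\ell\ge2}x_\ell^2$ over $1\le|x|^2\le4$. The minimizers are $(\pm1,0,\dots,0)$. For $g=(|x|^2-1)/2$ we have $\nu=1$ and $H=B=I$, so

$$\sigma(\tau)=1-\frac{n-1}{2(1+\tau)}.$$

Let $k\sim\sqrt{\tau\beta}$ with $\tau>0$, and let $\log m=o(\beta^{1/3})$. With probability tending to one, all $m$ outputs are infeasible if $\tau<(n-3)/2$, and all are feasible if $\tau>(n-3)/2$. In both cases the field is exact and every training solution is feasible.

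### 6.2 FEASIBILITY IS NOT MONOTONE IN THE NUMBER OF STEPS

Choose any $0<\tau_1<\dots<\tau_{n-1}$. Define $b_1,\dots,b_{n-1}$ by the partial fraction expansion

$$\prod_{\ell=1}^{n-1}\frac{\tau-\tau_\ell}{\tau+\ell}=1-\frac12\sum_{\ell=1}^{n-1}\frac{b_\ell}{\tau+\ell}.\tag{10}$$

Put $g=x_n+\frac12\sum_{\ell<n}b_\ell x_\ell^2$, and minimize $f=g+\frac12\sum_{\ell<n}\ell x_\ell^2$ over $\{g\ge0\}\cap[-1,1]^n$. The unique minimizer is $0$, with $\nu=1$, $H=\operatorname{diag}(\ell)$ and $B=\operatorname{diag}(b_\ell)$. Hence $\sigma$ equals (10).

For $k\sim\sqrt{\tau\beta}$, the limiting feasibility probability switches between zero and one at every $\tau_\ell$. For $n=3$, the solver is feasible with few steps, infeasible with more, and feasible again with still more. One active constraint cannot produce more than $n-1$ switches, since the numerator of (4) has degree at most $n-1$.

### 6.3 THE NUMBER OF SAMPLES NEEDED TO MOVE THE SLACK

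Minimize $f(x)=x$ over $[0,1]$, so that $\sigma\equiv1$. For $y\le0$, the posterior is an exponential density of rate $\beta+\lambda|y|$ times a nonincreasing function. Hence $D_\lambda(y)\le1/(\beta+\lambda|y|)$. If $x_0\le-2k/\beta$, induction in (2) gives $y_j\le x_0+\lambda_j/\beta\le x_0/2$, and so

$$\hat x\le\frac1{\beta+(k-1)|x_0|/2}.$$

As $m\to\infty$, with probability tending to one, one of $m$ independent seeds is below $-\sqrt{\log m}$. For $2\le k=o(\beta)$ and $\log m\ge4\beta^2/k^2$, the best output then has $\beta\hat x\le2/3$. Thus $\beta^2/k^2$ cannot be enlarged in (9). The example also attains the rate $(\log m)^{-1/2}$ that follows Prop. 5.1.

## 7 CONCLUSION

A discretized RectFlow solver suppresses the thermal fluctuations of its data. It does so along free directions when $k\ll\sqrt\beta$, and across active constraints when $k\ll\beta$. The first effect can nearly square the optimality gap. The second fixes the slack at a computable value, whose sign decides feasibility and which selection among many samples does not change. It remains open how these laws extend to growing dimension and to manifolds of minimizers.

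## A LOCAL COORDINATES AND THE EARLY STEPS

**(a) Coordinates.** Fix $a\in\mathcal A$ and drop the index $a$. By Assumption 1, $\xi=P(x-a)$ and $s=(g_i(x))_{i\in\mathcal I}$ are smooth coordinates near $a$. Write

$$x=a+\xi+N(\xi,s),\qquad N\in T^\perp,\qquad F(\xi,s)=f(x).$$

At the origin, $N=0$, $\partial_\xi N=0$, $\partial_\xi F=0$, $\partial_sF=\nu$ and $\partial_\xi^2F=H$. Choose $\rho$ small, and let $U=U_a$ be the neighborhood $\{|\xi|\le\rho,\ s\in[0,\rho]^r\}$ of $a$ in $\mathcal K$. On $U$,

$$\partial_{s_i}F\ge\nu_i/2,\qquad F\ge c(|s|+|\xi|^2),\qquad |N|+|\partial_\xi F-H\xi|\le C(|s|+|\xi|^2).\tag{11}$$

Also, $\partial_\xi N$ is a linear function of $\xi$ up to $O(|s|+|\xi|^2)$. If $r=0$ or $r=n$, the corresponding variables are absent.

Rescale $\xi$ by $\sqrt\beta$ and $s$ by $\beta$. Dominated convergence gives $\int_{U_a}e^{-\beta f}\sim c_a\beta^{-(n+r_a)/2}$ with $c_a>0$, together with the exponential limit of the slacks. The rest of $\mathcal K$ contributes $O(e^{-c\beta})$. This proves the statements of Sec. 3.1, and shows that $\log(1/\mu(U_a))=O(\log\beta)$ for every $a$.

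It also gives $\mathbb E e^{\beta f(X)/2}\le C$. Since $f\ge c\operatorname{dist}(\cdot,\mathcal A)^2$ on $\mathcal K$,

$$\Pr\big(\sqrt\beta\operatorname{dist}(X,\mathcal A)>t\big)\le Ce^{-ct^2}.\tag{12}$$

**(b) Proof of Prop. 4.2.** Drop the index $j$. We have $\nabla\Phi=I+h\lambda\Sigma\succeq I$, so $\Phi$ is a diffeomorphism. With $D=D_\lambda(y)$, Jensen's inequality under the posterior gives

$$\frac{p_{\lambda+h}(\Phi(y))}{p_\lambda(y)}=\mathbb E\Big[e^{h(y-\lambda X)\cdot(X-D)-h^2|X-D|^2/2}\,\Big|\,y\Big]\ge e^{-(h\lambda+h^2/2)\operatorname{tr}\Sigma}.$$

Combine this with $\log\det(I+h\lambda\Sigma)\ge h\lambda\operatorname{tr}\Sigma-\frac12h^2\lambda^2(\operatorname{tr}\Sigma)^2$. □

**(c) The early steps.** The grid satisfies

$$h_j=\frac{(1+\lambda_j)(1+\lambda_{j+1})}k,\qquad\text{and}\qquad \frac{h_j}{\lambda_j}=\frac k{j(k-j-1)}\le3\ \ \text{ for }1\le j\le k-2.\tag{13}$$

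For $1\le\Lambda=o(k)$, let $j_0$ be the first index with $\lambda_{j_0}\ge\Lambda$. Then $\lambda_{j_0}\le4\Lambda$. For $j<j_0$ we have $h_j\le C\Lambda^2/k$ and $\operatorname{tr}\Sigma\le C$, so $\sum_{j<j_0}\sup\mathcal E_j\le C\Lambda^5/k$. Let $q_j$ be the density of $y_j$. Since $q_0=p_0$, iterating (3) gives

$$q_{j_0}\le e^{C\Lambda^5/k}\,p_{\lambda_{j_0}}\quad\text{pointwise}.\tag{14}$$

## B THE DENOISER NEAR A MINIMIZER

Fix $a$. For $\lambda>0$ and $y\in\mathbb R^n$, put

$$w=y-\lambda a,\quad w^\perp=(I-P)w,\quad M=\beta H+\lambda^2I,\quad \omega=\sqrt{\beta+\lambda^2},\quad \xi_0=\lambda M^{-1}Pw.$$

All eigenvalues of $M$ are comparable to $\omega^2$.

**Lemma 1.** *Let $\varepsilon=\varepsilon(\beta)\to0$. Uniformly over $(\lambda,y)$ satisfying*

$$\omega\le\varepsilon\beta,\quad \omega|\xi_0|\le\varepsilon\sqrt\beta,\quad \lambda|w^\perp|\le\varepsilon\beta,\quad |w|\le\varepsilon\lambda,\quad \log(1/\mu(U))\le\varepsilon\lambda^2,\tag{15}$$

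*the point $D=D_\lambda(y)$ obeys, for large $\beta$,*

$$|P(D-a)-\xi_0|\le C(1+\varepsilon\beta|\xi_0|)/\omega^2+Ce^{-c\lambda^2},\tag{16}$$

$$|(I-P)(D-a)|\le C(1/\beta+|\xi_0|^2)+Ce^{-c\lambda^2},\tag{17}$$

$$g_i(D)=\big(\sigma_i(\lambda^2/\beta)+o(1)\big)/\beta+O(e^{-c\lambda^2}),\qquad i\in\mathcal I.\tag{18}$$

*Proof.* The posterior is proportional to $e^{-V}$ on $\mathcal K$, where $V=\beta f+\frac12\lambda^2|x-a|^2-\lambda w\cdot(x-a)$. On $U$,

$$V=\beta F+\tfrac12\lambda^2(|\xi|^2+|N|^2)-M\xi_0\cdot\xi-\lambda w^\perp\cdot N.$$

Put $\varrho=\sqrt{\varepsilon\beta}/\omega$ and $Q=U\cap\{|\xi|\le\varrho\}$. From (15) and $\omega\ge\sqrt\beta$ we get

$$\varepsilon\beta\ge\sqrt\beta,\qquad \varrho\le\sqrt\varepsilon,\qquad |\xi_0|\le\sqrt\varepsilon\,\varrho\le\varepsilon.$$

**(a) The posterior on $Q$.** The function $V_0(\xi)=V(\xi,0)$ satisfies $V_0(0)=0$ and $\nabla V_0(0)=-M\xi_0$. On $|\xi|\le\varrho$,

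$$\nabla^2V_0=M+O(\beta\varrho+\lambda^2\varrho^2+\lambda|w^\perp|)=M+O(\sqrt\varepsilon\,\beta).$$

Its minimizer $\xi_*$ on this ball therefore satisfies $|\xi_*|\le C|\xi_0|=o(\varrho)$ and $V_0(\xi_*)\le0$.

With $\Delta=N(\xi,s)-N(\xi,0)=O(|s|)$, we have

$$V-V_0=\beta\big(F(\xi,s)-F(\xi,0)\big)+\big(\lambda^2N(\xi,0)-\lambda w^\perp\big)\cdot\Delta+\tfrac12\lambda^2|\Delta|^2.$$

On $Q$ the middle term is $O(\varepsilon\beta|s|)$. Hence $V-V_0\ge c\beta|s|$ on $Q$. Since $\lambda\le\varepsilon\beta$, also $V-V_0=\beta\nu\cdot s+o(1)$ wherever $\beta|s|$ is bounded.

Change variables to $z=M^{1/2}(\xi-\xi_*)$ and $t_i=\beta\nu_is_i$. The image of $Q$ exhausts $T\times[0,\infty)^r$, because $\omega\varrho\to\infty$. Up to a constant factor, the posterior density converges locally uniformly to $e^{-|z|^2/2-\sum_i t_i}$, and it is bounded by $Ce^{-c|z|^2-c|t|}$. Conditionally on $Q$, all moments of $(z,t)$ thus converge to those of independent standard Gaussian and exponential variables. Moreover,

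$$\int_Qe^{-V}\,dx\ge c\,\omega^{-(n-r)}\beta^{-r}\ge c\beta^{-n}.\tag{19}$$

**(b) The posterior outside $Q$.** On $U\cap\{|\xi|\ge\varrho\}$, (11) and (15) give

$$V\ge(c-C\varepsilon)\beta(|s|+|\xi|^2)+\tfrac12\lambda^2|\xi|^2-C\omega^2|\xi_0||\xi|\ge c\omega^2\varrho^2\ge c\sqrt\beta.\tag{20}$$

On $\mathcal K\setminus U$ we have $|x-a|\ge c$, so $V\ge\beta f+c\lambda^2$. Therefore

$$\int_{\mathcal K\setminus U}e^{-V}\le\frac{e^{-c\lambda^2}}{\mu(U)}\int_Ue^{-\beta f}\le Ce^{-c\lambda^2/2}\beta^{-(n+r)/2}.$$

Divide by (19), and use $\omega/\sqrt\beta\le1+\lambda$. After decreasing $c$, the posterior mass outside $Q$ is $O(e^{-c\lambda^2}+e^{-c\sqrt\beta})$. The second term is $o(\omega^{-2})$.

It remains to prove (16)–(18) for $D_Q=\mathbb EX$, where expectations now refer to the posterior conditioned on $Q$. Put $d=|\xi_0|+1/\omega$. By (a), $\mathbb E|\xi|^q\le Cd^q$ and $\mathbb E|s|^q\le C\beta^{-q}$ for $1\le q\le4$.

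**(c) Normal part and slack.** The bound $\mathbb E|N|\le C(1/\beta+d^2)$ proves (17). Next, on $Q$,

$$N(\xi,s)-N(\xi_*,0)=O(\varrho|\xi-\xi_*|+|s|).$$

Together with (a), this gives $\operatorname{Cov}X=M^{-1}P+o(1/\beta)$ and $\mathbb E|X-D_Q|^3=O(\beta^{-3/2})$. We also have $D_Q\to a$. Taylor expansion of $g_i$ at $D_Q$ now yields

$$\frac{1+o(1)}{\beta\nu_i}=\mathbb Eg_i(X)=g_i(D_Q)+\tfrac12\operatorname{tr}(M^{-1}B_i)+o(1/\beta),$$

which is (18).

**(d) Tangential part.** Integrate by parts in $\xi$ over $|\xi|\le\varrho$. The logarithm of the coordinate Jacobian has bounded gradient, and the boundary term is negligible by (19) and (20). Thus $\mathbb E\,\partial_\xi V=O(1)$. Since

$$\partial_\xi V=M(\xi-\xi_0)+\beta(\partial_\xi F-H\xi)+(\partial_\xi N)^\top(\lambda^2N-\lambda w^\perp),$$

the expansions of Appendix A(a) and the inequality $1/\beta\le d$ give

$$|M(\mathbb E\xi-\xi_0)|\le C\big(1+\beta d^2+\lambda^2d/\beta+\lambda^2d^3+\varepsilon\beta|\mathbb E\xi|\big).$$

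By (15), each of $\beta d^2$, $\lambda^2d/\beta$ and $\lambda^2d^3$ is at most $C(1+\varepsilon\beta|\xi_0|)$. Finally,

$$\varepsilon\beta|\mathbb E\xi|\le\varepsilon\beta|\xi_0|+C\varepsilon|M(\mathbb E\xi-\xi_0)|,$$

and the last term is absorbed on the left. This proves (16). □

## C THE LATE STEPS

For $b>0$, define angles by $\tan\theta_j=\lambda_j/\sqrt b$ for $j<k$, and set $\theta_k=\pi/2$.

**Lemma 2.** *If $k,b\to\infty$, then $\prod_{j=0}^{k-1}\cos(\theta_{j+1}-\theta_j)=(1+o(1))\,\psi(k/\sqrt b)$.*

*Proof.* By passing to subsequences, assume that $k/\sqrt b\to\kappa\in[0,\infty]$. The inequality $\cos x\cos x'\ge\cos(x+x')$ for acute angles gives

$$\cos\theta_{j'}\le\prod_{j<j'}\cos(\theta_{j+1}-\theta_j)\le1.\tag{21}$$

If $\kappa=0$, the last factor is $\sin\theta_{k-1}\sim k/\sqrt b$. By (21), the product of the others tends to one.

If $\kappa=\infty$, view $\theta$ as a function of $t=j/k$. Its derivative is $\sqrt b/(b(1-t)^2+t^2)\le2\sqrt b$. Hence $\sum_j(\theta_{j+1}-\theta_j)^2\le\pi\sqrt b/k\to0$, and the product tends to one.

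If $0<\kappa<\infty$, then $\cot\theta_{k-i}\to i/\kappa$ for each fixed $i$. The product of the last $q$ factors tends to

$$\frac{\sqrt{\kappa^2+q^2}}\kappa\prod_{i=1}^q\frac{(i-\frac12)^2+\kappa^2-\frac14}{i^2+\kappa^2}.$$

By (21), the product of the other factors lies asymptotically in $[q/\sqrt{\kappa^2+q^2},1]$. Now let $q\to\infty$. Wallis's formula $\prod_{i\le q}(1-\frac1{2i})^2\sim1/(\pi q)$ and Euler's products for $\cosh$ and $\sinh$ give the limit $\psi(\kappa)$. □

**Lemma 3.** *Let $k\ge C_0\sqrt{\log\beta}$, with $C_0$ large. Let $a\in\mathcal A$ and $W,\Lambda\to\infty$ satisfy*

$$W=o(\Lambda),\quad \Lambda=o(\min\{k,\sqrt\beta\}),\quad kW=o(\beta),\quad \log(1/\mu(U_a))=o(\Lambda^2).$$

*Let $j_0$ be as in Appendix A(c). Suppose that $y_{j+1}=\Phi_j(y_j)+e_j$ for $j_0\le j\le k-2$, with $\sum_j|e_j|=o(1)$. Put $\bar w=y_{j_0}-\lambda_{j_0}a$. Uniformly over $|\bar w|\le W$, the point $\hat x=D_{k-1}(y_{k-1})$ satisfies*

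$$|\hat x-a|=o(1),\qquad \beta g_i(\hat x)=\sigma_i(k^2/\beta)+o(1)\ \ (i\in\mathcal I),\qquad S^{-1}P(\hat x-a)=P\bar w+o(1+|\bar w|).$$

*Proof.* Attach an index $j$ to the quantities of Appendix B, and define $\zeta_j=(\beta HM_j^{-1})^{1/2}Pw_j$. Then

$$|\zeta_j|\le|Pw_j|\le C\frac{\omega_j}{\sqrt\beta}|\zeta_j|,\qquad \xi_{0,j}=\lambda_jM_j^{-1/2}(\beta H)^{-1/2}\zeta_j,\qquad |\xi_{0,j}|\le\frac{C\lambda_j|\zeta_j|}{\omega_j\sqrt\beta}.\tag{22}$$

**(a) The trajectory stays near $a$.** We show by induction that $|\zeta_j|\le2W$ and $|w_j^\perp|\le2W$ for $j_0\le j\le k-1$. Both bounds hold at $j_0$. Whenever they hold, (22) implies (15) with

$$\varepsilon=C\left(\frac W\Lambda+\frac{(k+\sqrt\beta)W}\beta\right)+\frac{\log(1/\mu(U))}{\Lambda^2}\to0.$$

If $P(D-a)$ were exactly $\xi_0$, a step would multiply $Pw_j$ by $I+h_j\lambda_jM_j^{-1}$. On an eigenspace of $\beta H$ with eigenvalue $b$, it would therefore multiply $\zeta_j$ by

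$$\frac{b+\lambda_j\lambda_{j+1}}{\sqrt{(b+\lambda_j^2)(b+\lambda_{j+1}^2)}}=\cos(\theta_{j+1}-\theta_j).$$

For $0\le j\le k-1$, let $\Gamma_j$ be the contraction with eigenvalues $\cos(\theta_{j+1}-\theta_j)$ on these eigenspaces. By (16) and (22),

$$|\zeta_{j+1}-\Gamma_j\zeta_j|\le Ch_j\left(\frac{\sqrt\beta}{\omega_j^3}+\varepsilon\frac{\beta\lambda_j}{\omega_j^4}|\zeta_j|+e^{-c\lambda_j^2}\right)+|e_j|.$$

Since $\lambda_{j+1}\le4\lambda_j$, comparison with integrals gives

$$\sum_{j\ge j_0}\frac{h_j\sqrt\beta}{\omega_j^3}\le\frac C{\sqrt\beta},\qquad \sum_{j\ge j_0}\frac{h_j\beta\lambda_j}{\omega_j^4}\le C,\qquad \sum_{j\ge j_0}h_je^{-c\lambda_j^2}=o(1).$$

The error accumulated up to index $j$ is thus at most $C\varepsilon\max_{j_0\le i<j}|\zeta_i|+o(1)$. As the $\Gamma_i$ are contractions, it follows that

$$\zeta_j=\Gamma_{j-1}\cdots\Gamma_{j_0}\zeta_{j_0}+o(1+|\bar w|).\tag{23}$$

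By (17) and $\sum_jh_j\le k$, the total change of $w_j^\perp$ is at most $Ck(1+W^2)/\beta+o(1)=o(W)$. This closes the induction.

**(b) The last step.** Choose $C_0$ so that $e^{-c(k-1)^2}\le\beta^{-2}$. Lemma 1 at $\lambda=k-1$ gives $\hat x\to a$. It also gives the slack formula, because $\tau\sigma_i'(\tau)$ is bounded and $(k-1)/k\to1$.

Since $\Lambda=o(\sqrt\beta)$, we have $\zeta_{j_0}=P\bar w+o(|\bar w|)$. By (21), also $\Gamma_{j_0-1}\cdots\Gamma_0=I+o(1)$. By (22), $\xi_{0,k-1}=(\beta H)^{-1/2}\Gamma_{k-1}\zeta_{k-1}$.

The eigenvalues of both $S$ and $(\beta H)^{-1/2}\Gamma_{k-1}$ are comparable to $k/(\sqrt\beta\,\omega_{k-1})$. Hence (23) and Lemma 2 give

$$S^{-1}\xi_{0,k-1}=P\bar w+o(1+|\bar w|).$$

After multiplication by $S^{-1}$, the error in (16) is $O\big(1/k+\varepsilon(1+|\bar w|)+1/\beta\big)$. This proves the last claim. □

## D PROOFS FOR THEOREM 1, COROLLARY 1 AND THEOREM 2

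*Proof of Theorem 1.* Let $\Lambda\to\infty$ so slowly that $\Lambda^5=o(k)$, $\Lambda=o(\sqrt\beta)$ and $k\Lambda=o(\beta)$. Put $W=\sqrt\Lambda$.

By (14), the law of $y_{j_0}$ is within $o(1)$ in total variation of the law of $\lambda_{j_0}X+Z$. By (12), $\lambda_{j_0}\operatorname{dist}(X,\mathcal A)\to0$ in probability. With probability tending to one, there is thus a unique $a$ with $|y_{j_0}-\lambda_{j_0}a|\le W$. Each $a$ occurs with probability $\alpha_a+o(1)$. If $\alpha_a>0$, then conditionally on this event $\bar w\Rightarrow\mathcal N(0,I)$, and $\log(1/\mu(U_a))$ is bounded. Lemma 3 gives all the claims.

With $v_\theta$ in place of $u$, recursion (2) acquires errors $|e_j|\le\eta/(k-j-1)$. Their sum is at most $\eta(1+\log k)=o(1)$. The product of the Lipschitz constants of $\Phi_0,\dots,\Phi_{j_0-1}$ is at most

$$\prod_{j<j_0}(1+Ch_j\lambda_j)\le e^{C\Lambda^2}.$$

If $\Lambda$ grows slowly enough, $y_{j_0}$ therefore moves by $o(1)$, and Lemma 3 still applies. The final step adds at most $\eta/k=o(1/\beta)$, which affects neither (6) nor (7). □

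*Proof of Corollary 1.* By (6), $\hat x$ is within $O_{\Pr}(1/\beta)$ of the surface $\{s=0\}$. Points of this surface near $a$ are feasible. Since $k=o(\sqrt\beta)$, we have $S=(1+o(1))k(\beta H)^{-1}$. As $k\to\infty$, (7) shows that the tangential coordinates of both $\hat x$ and $\tilde x$ satisfy $(\beta/k)\xi\Rightarrow H^{-1}G$. Now (8) follows from (6) and the expansions

$$F(\xi,0)=\tfrac12\xi^\top H\xi+O(|\xi|^3),\qquad F(\xi,s)=F(\xi,0)+\nu\cdot s+o(|s|).\qquad\square$$

*Proof of Theorem 2.* By (9), we can choose $W$ with $\log(m\beta)=o(W^2)$ and $W=o(\min\{k^{1/3},\beta/k\})$. Put $\Lambda=W^{7/10}k^{1/10}$. Then

$$W=o(\Lambda),\qquad \Lambda=o(k^{1/3}),\qquad \Lambda^5/k=o(W^2),\qquad \log\beta=o(\Lambda^2).$$

Condition (9) also forces $(\log\beta)^{3/2}\ll k\ll\beta$. Hence Lemma 3 applies to every $a\in\mathcal A$, including those with $\alpha_a=0$.

By (14) and (12), a trajectory has $|y_{j_0}-\lambda_{j_0}a|>W$ for all $a$ with probability at most

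$$e^{o(W^2)}\Pr\big(|Z|+4\Lambda\operatorname{dist}(X,\mathcal A)>W\big)\le Ce^{-cW^2}=o(1/m).$$

A union bound and the uniformity in Lemma 3 prove the two limits. Inactive constraints are strictly satisfied near each minimizer, so the signs of the active slacks decide feasibility. The gap bound follows from $F(\xi,s)\ge(1-o(1))\,\nu\cdot s$ for $s\ge0$ and $(\xi,s)\to0$. □

## E PROOFS FOR THEOREM 3 AND PROPOSITION 5.1

*Proof of Theorem 3.* Fix an integer $J\ge2$.

**(a) All but the last $J$ steps.** By (3), the total variation distance between $(\Phi_j)_\#p_{\lambda_j}$ and $p_{\lambda_{j+1}}$ is at most $\int(1-e^{-\mathcal E_j})p_{\lambda_j}\le\int\mathcal E_jp_{\lambda_j}$.

For $j\le k/2$, this is $O(k^{-2})$. For $j>k/2$, we use

$$\lambda^2\operatorname{tr}\Sigma_\lambda(y)=\operatorname{tr}\operatorname{Cov}(Z\mid y)\le\mathbb E\big[|Z|^2\mid y\big].$$

With (13), this gives the bound $C(h_j/\lambda_j)^2\le C/(k-j-1)^2$. Summing over $j<k-J$, we can couple $y_{k-J}$ to equal $\lambda_{k-J}X+Z$ with probability at least $1-C/J$.

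**(b) The last $J$ steps.** Let $x\in\mathcal K$ lie within a small fixed distance of $\mathcal A$. The coordinates of Appendix A show that a ball of radius $t\le1$ around $x$ meets $\mathcal K$ in volume at least $ct^n$. We claim that for $\lambda\ge\beta\ge1$ and every $y$,

$$|D_\lambda(y)-x|\le C\big(|y/\lambda-x|+1/\lambda\big).\tag{24}$$

Let $X'$ have the posterior law, and put $v=\lambda X'-y$ and $v_x=\lambda x-y$. The density of $v$ on $\lambda\mathcal K-y$ is proportional to $e^{-|v|^2/2-\beta(f(X')-f(x))}$, and $\beta|f(X')-f(x)|\le C|v-v_x|$.

Integration over the unit ball around $v_x$ bounds the normalizing constant below by $e^{-C(1+|v_x|^2)}$. Hence $\mathbb Ee^{|v|^2/4}\le e^{C(1+|v_x|^2)}$. Jensen's inequality gives $\mathbb E|v|^2\le C(1+|v_x|^2)$, which proves (24).

By (2), $y_{j+1}/\lambda_{j+1}$ is a convex combination of $y_j/\lambda_j$ and $D_{\lambda_j}(y_j)$. Apply (24) with $x=X$ at each of the last $J$ steps. With probability at least $1-C/J-o(1)$,

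$$\beta|\hat x-X|\le C^J(1+|Z|)\,\beta/\lambda_{k-J}.$$

For fixed $J$ the right side tends to zero in probability, because $\lambda_{k-J}=(k-J)/J\gg\beta$. Letting $J\to\infty$ slowly enough gives the coupling. The remaining claims follow from the limit law of the slacks of $X$. □

*Proof of Prop. 5.1.* By (2), $|y_{k-1}|\le|x_0|+Ck$. Thus $\hat x$ is the mean of a density on $\mathcal K$ whose logarithm is $\Theta$-Lipschitz, where $\Theta=C(\beta+k^2+k|x_0|)\ge2$.

Fix a ball contained in $\mathcal K$, with center $x^\circ$. By convexity, the map $x\mapsto x+(x^\circ-x)/\Theta$ sends $\mathcal K$ into the set of points of $\mathcal K$ at distance at least $c/\Theta$ from $\partial\mathcal K$. Its Jacobian is at least $2^{-n}$, and it changes the log-density by at most $\operatorname{diam}\mathcal K$. That set therefore has posterior mass at least $c$. The function $\operatorname{dist}(\cdot,\partial\mathcal K)$ is concave on $\mathcal K$, so $\operatorname{dist}(\hat x,\partial\mathcal K)\ge c/\Theta$.

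Finally, $f\ge c\operatorname{dist}(\cdot,\partial\mathcal K)$ on $\mathcal K$. On each $U_a$ this follows from (11) and $r_a\ge1$, and elsewhere it follows from compactness. □
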